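# Cooperative MARL with Heterogeneous Agents on an Unknown Network: Reciprocity and Complexity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field control avoids the exponential cost of cooperative multi-agent reinforcement learning (MARL) by assuming that the agents are interchangeable. This paper shows that interchangeability can be replaced by reciprocity. Each of $N$ agents has her own unknown nonlinear dynamics and reward, and the agents interact through an unknown weighted undirected network. The learner observes only next states and rewards. If the degrees are known, each agent responds to her neighbors, and no single edge is heavy, then the optimal Q function of the $N$-agent problem can be learned in sup norm from polylogarithmically many simulator calls, for every discount factor. On dense networks $\Theta(\log N)$ calls are necessary and sufficient, and the algorithm runs in polynomial time. Dropping reciprocity, or any one of the three conditions, raises the sample complexity to $\Omega(N/\log N)$.

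## 1. Introduction

In cooperative MARL, a central controller steers $N$ agents in an unknown environment so as to maximize their average reward. The joint state-action space is exponential in $N$, and so is the cost of tabular Q-learning [6, Proposition 2.1].

One remedy is locality. If the agents sit on a known sparse graph, the Q function can be truncated to neighborhoods [14]. The cost is exponential in the size of those neighborhoods.

Another remedy is symmetry. Gu, Guo, Wei and Xu [6] consider identical agents who interact through their empirical distribution. Under a contraction condition, they approximate the problem within $\mathcal O(1/\sqrt N)$ by a mean-field control (MFC) problem, which they learn at a cost independent of $N$ (see also [4, 13]). Later work allows finitely many known classes of agents [12], or a graphon in which the agents' positions or weights are given [1, 9].

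Both remedies require the learner to be told who interacts with whom. When this is unknown, the available guarantees assume that each agent has few neighbors [15, 18], or they depend polynomially on $N$. For graphon games, for example, unknown positions cost an additional factor of order $N\log N$ in [20]. There is a simple reason to expect such a loss. A network has $N^2$ weights, one step of the system reveals only $\mathcal O(N)$ noisy numbers, and a random experiment moves a dense neighborhood average by only $N^{-1/2}$.

**Our work.** This paper shows that the conclusion of [6] survives, up to logarithms, for agents who are all different and whose network is unknown, provided that the network is undirected.

- For networks with no sparsity, block or graphon structure, $\mathcal O(\log^{11}N)$ simulator calls determine the optimal Q function to a fixed accuracy at all joint states and actions (Theorem 5.3). For identical agents on an unknown regular graph of any degree, smoothness is the only assumption needed (Corollary 5.4).
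- On dense networks, $\mathcal O(\log N)$ calls and polynomial time suffice. The algorithm discovers a multi-class mean-field model that approximates the system (Theorem 6.1).
- $\Omega(\log N)$ calls are necessary. Removing any one of the structural assumptions, or forbidding adaptive queries, makes the complexity nearly linear in $N$ (Theorem 7.1).

The algorithm feeds each agent's prediction error back into her own next input. By reciprocity this is a power iteration, which amplifies the part of the network not yet learned. There are two difficulties. The signal starts at size $N^{-1/2}$, far below the error with which the agents' nonlinear responses can be calibrated. Also, inputs are bounded, so a few agents may saturate long before the signal is visible elsewhere. We handle both by propagating a Poincaré inequality along the nonlinear iteration (Proposition 5.1).

| Work | Agents | Interaction | Dependence of the sample size on $N$ |
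|---|---|---|---|
| Tabular Q-learning | arbitrary | arbitrary | exponential |
| [14] | heterogeneous | known local graph | exponential in the neighborhood size |
| [6] | identical | uniform | none, with error $\mathcal O(1/\sqrt N)$ |
| Theorem 5.3 | heterogeneous | unknown, undirected | $\mathcal O(\log^{11}N)$ |
| Theorems 6.1, 7.1 | heterogeneous | unknown, undirected, dense | $\Theta(\log N)$ |
| Theorem 7.1 | identical | unknown, directed, dense | $\Omega(N/\log N)$ |

*Table 1. Comparison at a fixed accuracy.*

**Organization.** Section 2 gives the model. Section 3 turns the agents' feedback into measurements of the network. Section 4 presents the algorithm and Section 5 analyzes it. Section 6 treats dense networks, Section 7 proves the lower bounds, and Section 8 discusses related work. The lemmas are proved in the Appendix.

**Notation.** For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and
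$$\|\Delta\|_\square:=\frac1N\max_{v\in[-1,1]^N}\|\Delta v\|_1 .$$
The set of probability vectors on a finite set $\mathcal X$ is $\mathcal P(\mathcal X)$. A random vector $Y$ with a density has *Poincaré constant* $K^2$ if $\operatorname{Var}f(Y)\le K^2\,\mathbb E|\nabla f(Y)|^2$ for all Lipschitz $f$. We use the Gaussian Poincaré inequality, tensorization, and the Efron–Stein inequality in their standard forms [3].

## 2. MARL on an Unknown Network

### 2.1. The model

Let $\mathcal X$ and $\mathcal U$ be finite state and action spaces, and let $\mathcal S=\mathcal X\times\mathcal U$. A *profile* is a vector $s=(s_1,\dots,s_N)\in\mathcal S^N$ with $s_i=(x_i,u_i)$. The network is a nonnegative $N\times N$ matrix $A$ with degrees $d_i:=\sum_jA_{ij}\le1$ and largest entry $A_{\max}$. Agent $i$ is subject to the local field
$$z^i(s):=\sum_{j}A_{ij}\,\delta_{s_j}\ \in\ \mathcal Z:=\{z\in\mathbb R_+^{\mathcal S}:\|z\|_1\le1\}.$$
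She moves to $x_i'\sim P_i(s_i,z^i(s))$ and receives a possibly random reward $\tilde r_i\in[0,1]$ with mean $r_i(s_i,z^i(s))$. Given $s$, the outputs $O_i:=(\delta_{x_i'},\tilde r_i)$ are independent. We write $G_i:=(P_i,r_i)$, so that $\mathbb EO_i=G_i(s_i,z^i(s))$.

For $\gamma\in(0,1)$, the optimal Q function is
$$Q(s):=\sup\ \mathbb E\Big[\sum_{t\ge0}\gamma^t\frac1N\sum_i\tilde r_{i,t}\ \Big|\ s^{(0)}=s\Big],$$
where the supremum is over all centralized, history-dependent policies. A policy that is greedy for an $\epsilon$-approximation of $Q$ is $2\epsilon/(1-\gamma)$-optimal from every state. The model of [6] has $A_{ij}=1/N$ and identical $G_i$.

The learner has an $N$-agent simulator. One *call* takes a profile and returns $(O_1,\dots,O_N)$. The matrix $A$, the functions $G_i$ and the fields $z^i$ are not observed.

### 2.2. Assumptions and a preliminary result

**Assumption 2.1 (Regularity).** For all $i$ and $a\in\mathcal S$, the map $G_i(a,\cdot)$ is differentiable on $\mathcal Z$ and $L$-Lipschitz from $\ell_1$ to $\ell_1$. Each of its coordinates $g$ satisfies $\|\nabla g(z)-\nabla g(z')\|_\infty\le L\|z-z'\|_1$.

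**Assumption 2.2 (Reciprocity).** $A$ belongs to the set $\mathcal A$ of symmetric nonnegative matrices with row sums at most $1$. The degrees $d_i$ are known.

**Assumption 2.3 (Responsiveness).** For each $i$ there are $a\in\mathcal S$, a coordinate $g$ of $G_i(a,\cdot)$, and fields $z,z'$ of mass $d_i$ with $|g(z)-g(z')|\ge c_*$.

The degrees are known, in particular, when all local fields are probability vectors. Assumption 2.3 says that no agent ignores her neighbors everywhere. It requires no monotonicity, and the learner is not told where or how an agent responds.

Fix $\alpha\in(0,1]$ with $\gamma(1+L)^\alpha<1$. Such an $\alpha$ exists for every $\gamma<1$. Unless stated otherwise, $C$, $c$ and the constants in $\mathcal O(\cdot)$ are positive and depend only on $|\mathcal S|,L,c_*,\gamma,\alpha$.

It is enough to learn the model on average over the agents. For functions $\widehat G_i:\mathcal S^N\to\mathcal P(\mathcal X)\times[0,1]$, let $\widehat Q$ be the optimal Q function of the system in which the agents move independently and are rewarded according to $\widehat G_i$. Put
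$$\operatorname{err}(\widehat G):=\max_{s}\frac1N\sum_i\|\widehat G_i(s)-G_i(s_i,z^i(s))\|_1 .$$

**Lemma 2.4 (Stability of $Q$).** Under Assumptions 2.1 and 2.2, $\|\widehat Q-Q\|_\infty\le C\operatorname{err}(\widehat G)^\alpha$, where $C$ depends only on $L,\gamma,\alpha$.

## 3. Probing the Network through the Agents

This section builds a noisy and slightly nonlinear substitute for the product $v\mapsto Av$.

Add a label $*$ to $\mathcal S$. Fix a finite set $\Theta$ of strictly positive probability vectors on $\mathcal S\cup\{*\}$ such that every element of $\mathcal P(\mathcal S)$ is within $\ell_1$ distance $c_*/(4L)$ of $\Theta$. Let $c_0$ be the smallest entry of these vectors. A *design* is a tuple $(a,k,b,b',\theta)$, where $a,b,b'\in\mathcal S$, $b\ne b'$, $k$ is a coordinate of the output, and $\theta\in\Theta$. There are at most $C$ designs.

Given a design, a number $0<\rho\le c_0/2$ and a vector $v\in[-1,1]^N$, draw independent labels
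$$\omega_j\sim\theta+\rho v_j(\delta_b-\delta_{b'}).$$
Call the simulator with $s_j=a$ if $\omega_j=*$, and with $s_j=\omega_j$ otherwise. Record
$$o_i:=1(\omega_i=*)\,O_{i,k},\qquad f_i(v):=\mathbb E\,o_i .$$
Let $\bar\theta$ be the law of $s_j$ at $v=0$, let $g$ be coordinate $k$ of $G_i(a,\cdot)$, and define the *gain*
$$\beta_i:=\theta(*)\,\langle\nabla g(d_i\bar\theta),\delta_b-\delta_{b'}\rangle .$$

**Lemma 3.1 (Gains).** Under Assumptions 2.1 and 2.2, $f_i$ does not depend on $v_i$, and for $j\ne i$,
$$\rho^{-1}\partial_jf_i(v)=\mathbb E[o_i\mid\omega_j=b]-\mathbb E[o_i\mid\omega_j=b']=A_{ij}\big(\beta_i+\mathcal O(\rho\|v\|_\infty+\sqrt{A_{\max}})\big).\tag{3.1}$$
Under Assumption 2.3 as well, each agent has a design with $|\beta_i|\ge c_0c_*/2$.

*Calibration* consists of estimating $f_i(0)$ and $f_i(\mathbf 1)$ within $\rho^2$, for all agents and designs, and setting
$$\widehat\beta_i:=\frac{\widehat f_i(\mathbf 1)-\widehat f_i(0)}{\rho\,d_i}.$$
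Each agent is assigned a design that maximizes $|\widehat\beta_i|$.

To *probe* at $v$, perform all designs independently. In each of them, draw bits $\chi_i\sim\mathrm{Bernoulli}(\frac14+\frac{o_i}2)$ and standard Gaussians $\xi_i$, independently given the outputs. Using for each agent her assigned design, return
$$Y_i(v):=\frac{2(\chi_i+\xi_i)-\frac12-\widehat f_i(0)}{\rho\,\widehat\beta_i}.\tag{3.2}$$
From now on we condition on the calibration, and write $F(v):=\mathbb EY(v)$.

**Lemma 3.2 (Properties of the probe).** Suppose that Assumptions 2.1–2.3 hold, $0<\eta\le c$ and $A_{\max}\le c\eta^2$. For a suitable $\rho$ of order $\eta$, calibration takes $C\eta^{-4}\log(N/\delta)$ calls. With probability at least $1-\delta/4$, the following then hold for all $v\in[-1,1]^N$, with $K=C/\eta$.

- **(P1)** $\|F(v)-Av\|_\infty\le\eta$ and $\|DF(v)-A\|\le\eta$.
- **(P2)** $Y(v)$ has Poincaré constant $K^2$, and each $Y_i(v)-F_i(v)$ is sub-Gaussian with variance proxy $K^2$.
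- **(P3)** $|\nabla_v\,\mathbb Ef(Y(v))|^2\le\operatorname{Var}f(Y(v))$ for every Lipschitz $f$.

The noise $Y(v)-F(v)$ is correlated across agents, and its law depends on $v$. After averaging and smoothing, this dependence is negligible, with a bound free of the dimension. Let $\overline Y(v)$ be the mean of $m$ independent probes at $v$.

**Lemma 3.3 (Averaging).** Assume (P2) and (P3). Let $X=\overline Y(v)+y+\sigma\xi$, where $y$ is fixed and $\xi$ is an independent standard Gaussian vector. For every Lipschitz $f$,
$$\big|\nabla_v\,\mathbb Ef(X)-DF(v)^\top\mathbb E\nabla f(X)\big|\le\frac{K^2}{\sigma m}\big(\mathbb E|\nabla f(X)|^2\big)^{1/2}.$$

## 4. The Algorithm via Saturating Power Iteration and Covering of Profiles

The first stage finds a matrix $B$ with $\|A-B\|_\square=\mathcal O(h)$. The second stage uses the fields predicted by $B$ to learn the functions $G_i$.

Given $\epsilon,\delta\in(0,\frac12)$, let $\zeta=c\epsilon^{1/\alpha}$, with a small $c$ that does not depend on $c_*$. Partition $\mathcal Z$ by a grid into cells of $\ell_1$ diameter at most $\zeta$. A *class* is a pair consisting of an element of $\mathcal S$ and a cell. The number $M$ of classes is of order $\zeta^{-|\mathcal S|}$. Set
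$$h=\frac{\zeta^2}{9|\mathcal S|M},\quad T=\Big\lceil C\log\frac N{h\delta}\Big\rceil,\quad\tau=\frac1{14T},\quad\eta=\tau h,\quad\sigma=\frac hT,\quad m=\Big\lceil\frac{K^2}{\sigma\eta}\Big\rceil,\tag{4.1}$$
where $C$ is large. Note that $K^2/m\le\sigma\eta\le\sigma^2$. Also set
$$n_1=\lceil8h^{-3}\log(N+1)\rceil+1,\qquad n_2=\lceil2\tau^{-2}\log(1/h)\rceil,\qquad n_3=\lceil T\tau^{-2}\rceil .$$

A *run* with estimate $B\in\mathcal A$ and active set $W\subset\{1,\dots,N\}$ starts from $w_0=\sigma\xi_0$. For $k=0,\dots,T-1$ it computes
$$v_{k,i}=1(i\in W)\operatorname{clip}(w_{k,i}/h),\qquad w_{k+1}=\overline Y(v_k)-Bv_k+\sigma\xi_{k+1}.\tag{4.2}$$
Here clip is the projection onto $[-1,1]$, and the $\xi_k$ are fresh standard Gaussian vectors. An agent $i\in W$ *saturates* if $|w_{k,i}|\ge h$ for some $k\le T$.

For $B\in\mathcal A$, complete each row to a probability vector by one extra entry, and let $H(B)\in[0,N\log(N+1)]$ be the sum of the entropies of the completed rows.

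**Algorithm 1.**

*Stage 1: the network.* Calibrate the probe and set $\mathcal K=\mathcal A$. Repeat the following *epoch* at most $n_1$ times.

1. Let $B$ maximize $H$ over $\mathcal K$, and set $W=\{1,\dots,N\}$.
2. Perform $n_2$ *batches*. In each batch, make $n_3$ independent runs with the current $(B,W)$, and then delete from $W$ every agent who saturated in one of them.
3. If $|W|\ge(1-h)N$, go to Stage 2. Otherwise, for each $v_k$ used in the epoch, intersect $\mathcal K$ with $\{B':\|B'v_k-\overline Y(v_k)\|_\infty\le h/4\}$.

If a step is undefined or the epochs run out, go to Stage 2 with $B=0$.

*Stage 2: the agents.* The class of agent $i$ at profile $s$ consists of $s_i$ and the cell of $\widehat z^i(s):=\sum_jB_{ij}\delta_{s_j}$. Given a list of profiles, she is *covered* at $s$ if she has the same class at some listed profile.

4. Start with the empty list. While more than $\zeta N$ agents are uncovered at some profile, append that profile.
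5. Call the simulator $\lceil C\zeta^{-2}\log(NM/(\zeta\delta))\rceil$ times at each listed profile.
6. If $i$ is covered at $s$, let $\widehat G_i(s)$ be her mean output at the first listed profile at which she has the same class. Otherwise give $\widehat G_i(s)$ a fixed value. Return $\widehat Q$.

## 5. Convergence and Sample Complexity Analysis

### 5.1. Convergence of the network estimate

Write $\Delta=A-B$. Let $\Pi_W$ be the coordinate projection onto $W$, and put $\lambda(W):=\|\Pi_W\Delta\Pi_W\|\le2$. The central step is that deleting the agents who are likely to saturate reduces $\lambda$.

**Proposition 5.1 (Saturation exposes the error).** Assume (P1)–(P3) and (4.1), and let $A,B\in\mathcal A$. Let $W'$ be the set of agents in $W$ who saturate in a run with probability at most $\tau^2$. If $\lambda(W)\ge2h$, then
$$\lambda(W')\le(1-\tau^2/2)\,\lambda(W).$$

*Proof.* Write $\lambda=\lambda(W)$ and $\Lambda=(\lambda+2\eta)/h\ge2$. Regard $(w_k)$ as a Markov chain on $\mathbb R^W$ with transition operator $\mathsf P$. Let $v(w)$ be the first map in (4.2). Its Jacobian is almost everywhere $\Gamma/h$, where $\Gamma$ is diagonal with entries $1(i\in W,\ |w_i|<h)$.

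*Step 1. The vector $w_k$ has Poincaré constant $2\sigma^2\Lambda^{2k}$.* Let $f$ be Lipschitz on $\mathbb R^W$. By Lemma 3.3 and the chain rule,
$$h\,\nabla\mathsf Pf=\Gamma(DF-B)^\top\,\mathsf P\nabla f+e,\qquad|e|\le\eta\,(\mathsf P|\nabla f|^2)^{1/2}.$$
The vector $\mathsf P\nabla f$ is supported on $W$, so (P1) gives
$$|\nabla\mathsf Pf|^2\le\Lambda^2\,\mathsf P|\nabla f|^2 .$$
By (P2) and tensorization, the law of $w_{k+1}$ given $w_k$ has Poincaré constant $K^2/m+\sigma^2\le2\sigma^2$. Hence, if $w_k$ has constant $C_k$,
$$\operatorname{Var}f(w_{k+1})=\mathbb E\operatorname{Var}\big(f(w_{k+1})\mid w_k\big)+\operatorname{Var}\mathsf Pf(w_k)\le(2\sigma^2+\Lambda^2C_k)\,\mathbb E|\nabla f(w_{k+1})|^2 .$$
Starting from $C_0=\sigma^2$, we obtain $C_k\le\sigma^2\Lambda^{2k}(1+2\sum_{j\ge1}4^{-j})\le2\sigma^2\Lambda^{2k}$.

*Step 2. If the conclusion fails, one direction evolves almost linearly.* Suppose that $\lambda(W')>(1-\tau^2/2)\lambda$. Since $\Delta$ is symmetric, $\Pi_{W'}\Delta\Pi_{W'}$ has a unit eigenvector $\psi$, supported on $W'$, whose eigenvalue $\mu$ satisfies $|\mu|=\lambda(W')$. Then $\Pi_W\Delta\psi=\mu\psi+\psi'$ with $\psi'$ supported on $W\setminus W'$, and
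$$|\psi'|^2\le\lambda^2-\mu^2\le\tau^2\lambda^2 .$$
Define $R$ by
$$\mathbb E[\langle\psi,w_{k+1}\rangle\mid w_k=w]=\langle\psi,F(v(w))-Bv(w)\rangle=\frac\mu h\langle\psi,w\rangle+R(w).$$
Using the symmetry of $\Delta$ again,
$$h\nabla R=\Gamma(DF-A)^\top\psi+\Gamma\psi'-\mu(I-\Gamma)\psi .$$
The first two terms have norms at most $\eta\le\tau\lambda/2$ and $\tau\lambda$. For the third, the definition of $W'$ gives
$$\mathbb E|(I-\Gamma(w_k))\psi|^2=\sum_i\psi_i^2\,\mathbb P(|w_{k,i}|\ge h)\le\tau^2 .$$
Thus $(\mathbb E|\nabla R(w_k)|^2)^{1/2}\le\frac52\tau\Lambda$. By Step 1, the standard deviation of $R(w_k)$ is at most $\frac52\sqrt2\,\tau\sigma\Lambda^{k+1}$.

*Final step.* Let $\varsigma_k$ be the standard deviation of $\langle\psi,w_k\rangle$. Then $\varsigma_0=\sigma$, and $\varsigma_k\le\sqrt2\sigma\Lambda^k$ by Step 1. Since $\Lambda\le(1+\tau)\lambda/h$, we have $|\mu|/h\ge(1-2\tau)\Lambda$. Conditional expectation does not increase the variance, so
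$$\varsigma_{k+1}\ge(1-2\tau)\Lambda\varsigma_k-\tfrac52\sqrt2\,\tau\sigma\Lambda^{k+1}\ge\Lambda\varsigma_k-7\tau\sigma\Lambda^{k+1}.$$
It follows that $\varsigma_T\ge(1-7\tau T)\sigma\Lambda^T\ge\sigma2^{T-1}$.

On the other hand, $\|F(v)-Bv\|_\infty\le3$ on the cube, so $\varsigma_T^2\le2\sigma^2+9N\le11N$. The two bounds are incompatible for the $T$ in (4.1). ∎

**Theorem 5.2 (Convergence).** Suppose that Assumptions 2.1–2.3 hold and $A_{\max}\le ch^2/T^2$. Stage 1 makes at most $Ch^{-8}T^{11}$ calls, and with probability at least $1-\delta/2$ its output satisfies $\|A-B\|_\square\le6h$.

*Proof.* Calibration takes at most $Ch^{-4}T^5$ calls. Since $m\le Ch^{-4}T^4$, the runs take at most $Cn_1n_2n_3Tm\le Ch^{-8}T^{11}$ calls.

Assume that the conclusion of Lemma 3.2 holds, and consider the following events.

- (a) $\|\sigma\xi_k\|_\infty\le h/4$ at every step of every run.
- (b) $\|\overline Y(v_k)-Av_k\|_\infty\le h/4$ at every step of every run.
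- (c) Every batch deletes all active agents whose saturation probability in that batch exceeds $\tau^2$.

We have $\eta\le h/8$ and $K^2/m\le\sigma^2=h^2/T^2$. So, given the past, each of (a) and (b) fails at a given step and coordinate with probability at most $2e^{-T^2/128}$. Likewise, (c) fails for a given batch and agent with probability at most $(1-\tau^2)^{n_3}\le e^{-T}$. There are $N(T/h)^{\mathcal O(1)}$ such events, so (a)–(c) hold except with probability $\delta/4$. Assume that they hold. By (b), $A\in\mathcal K$ at all times.

*Step 1. An accepted estimate is accurate.* The function $\lambda(W)$ is monotone in $W$. By (c) and Proposition 5.1, each batch multiplies it by at most $1-\tau^2/2$ for as long as it is at least $2h$. Hence $\lambda(W)\le2h$ at the end of each epoch.

The rows and columns of $\Delta$ have $\ell_1$ norm at most $2$. If $|W|\ge(1-h)N$, then for $v\in[-1,1]^N$,
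$$\|\Delta v\|_1\le\|\Pi_W\Delta\Pi_Wv\|_1+4(N-|W|)\le6hN .$$

*Step 2. Some estimate is accepted.* Suppose that an epoch rejects $B$, and let $B'$ maximize $H$ over the updated set $\mathcal K$. By (a), each deleted agent $i$ has $|\overline Y_i(v_k)-(Bv_k)_i|\ge3h/4$ at some step of some run. The constraints on $B'$ then give $|((B'-B)v_k)_i|\ge h/2$. So the $i$th rows satisfy $\|B'_i-B_i\|_1\ge h/2$.

Entropy is $1$-strongly concave for the $\ell_1$ norm, and $B$ maximizes $H$ over a convex set that contains $B'$. Therefore
$$H(B)-H(B')\ge\frac12\sum_i\|B_i'-B_i\|_1^2\ge\frac{h^3N}8 .$$
This cannot happen $n_1$ times. ∎

### 5.2. Sample complexity

**Theorem 5.3 (Sample complexity).** Suppose that Assumptions 2.1–2.3 hold. Let $\epsilon,\delta\in(0,\frac12)$, $\ell=\log(N/(\epsilon\delta))$ and $p=(|\mathcal S|+2)/\alpha$. If
$$A_{\max}\le c\,\epsilon^{2p}/\ell^2,\tag{5.1}$$
then Algorithm 1 makes at most $C\epsilon^{-8p}\ell^{11}$ calls, and $\|\widehat Q-Q\|_\infty\le\epsilon$ with probability at least $1-\delta$.

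At a fixed accuracy, (5.1) allows an agent to have as few as order $\log^2N$ neighbors, or as many as $N$.

*Proof.* The parameter $h$ is of order $\epsilon^p$, and $T$ is of order $\ell$. Thus Theorem 5.2 applies. We use only its consequence $\|A-B\|_\square\le9h$. With $e_i(s):=\|z^i(s)-\widehat z^i(s)\|_1$, this gives
$$\frac1N\sum_ie_i(s)\le9|\mathcal S|h=\frac{\zeta^2}M\qquad\text{for every profile }s.\tag{5.2}$$

Each appended profile covers more than $\zeta N$ new pairs of an agent and a class. So the list $s^1,\dots,s^n$ has $n\le M/\zeta$, and Stage 2 makes at most $Ch^{-2}\ell$ calls. By Hoeffding's inequality, all its empirical means are within $\zeta$ of their expectations in $\ell_1$, except with probability $\delta/2$.

Fix $s$. If agent $i$ is covered at $s$, then
$$\|\widehat G_i(s)-G_i(s_i,z^i(s))\|_1\le\zeta+L\Big(\zeta+e_i(s)+\sum_{t=1}^ne_i(s^t)\Big).$$
At most $\zeta N$ agents are uncovered, and each of them has error at most $3$. Averaging and using (5.2) gives $\operatorname{err}(\widehat G)\le(4+3L)\zeta$. Lemma 2.4 completes the proof. ∎

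For identical agents on a regular graph, both Assumption 2.3 and (5.1) can be removed.

**Corollary 5.4 (Regular graphs).** Let all $G_i$ equal one unknown function satisfying Assumption 2.1. Let $A$ be $1/D$ times the adjacency matrix of an unknown undirected $D$-regular graph, where $D$ is known and $1\le D<N$. Then $C_\epsilon\log^{11}(N/\delta)$ calls suffice to estimate $Q$ within $\epsilon$ with probability at least $1-\delta$. The constant $C_\epsilon$ does not depend on $N$, $D$ or $\delta$.

*Proof.* Take $c_*=\zeta$, and let constants depend on $\epsilon$. Let $D_0$ be a large constant, and suppose first that $D\ge D_0$.

If Assumption 2.3 fails, every coordinate of $G(a,\cdot)$ varies by less than $\zeta$ on $\mathcal P(\mathcal S)$. Stage 2 then has $\operatorname{err}(\widehat G)\le(|\mathcal X|+5)\zeta$ for any $B\in\mathcal A$. So it suffices to give a first stage that always stays within the budget and is accurate when Assumption 2.3 holds.

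When (5.1) holds, use Stage 1. Otherwise $D\le C\ell^2$. At $v=0$, the difference of conditional means in (3.1) vanishes if $j$ is not a neighbor of $i$. If $j$ is a neighbor, it has modulus at least $c_0c_*/(4D)$ in some design, because $D\ge D_0$. Thus $CD^2\ell$ calls recover $A$ exactly. If the resulting matrix is not in $\mathcal A$, use $B=0$.

Now let $D<D_0$, so that each $G_i(s_i,z^i(s))$ depends on at most $D_0$ coordinates of $s$. Query $C\ell$ uniformly random profiles. With probability at least $1-\delta$, this estimates within $\zeta$ the conditional mean of every $O_i$ given any values of any set of at most $2D_0$ coordinates. Choose $\widehat G_i$ to depend on at most $D_0$ coordinates and to have conditional means within $\zeta$ of these estimates. Conditioning on the union of the true and the chosen coordinates gives $\operatorname{err}(\widehat G)\le2\zeta$. ∎

## 6. Mean-field Approximation on Dense Networks

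When the weights are of order $1/N$, as in graphon models, the dependence on $N$ can be determined exactly.

**Theorem 6.1 (Dense networks).** Fix $\kappa\ge1$ and $\epsilon,\delta\in(0,\frac12)$. Suppose that Assumptions 2.1–2.3 hold and $A_{\max}\le\kappa/N$. There is an algorithm that makes $\mathcal O(\log N)$ calls and runs in time $N^{\mathcal O(1)}$. It returns a partition of the agents into $\mathcal O(1)$ groups, and a function $\widehat Q$ of the groups' empirical state-action distributions, such that $\|\widehat Q-Q\|_\infty\le\epsilon$ with probability at least $1-\delta$. The implied constants also depend on $\kappa,\epsilon,\delta$.

*Proof.* Keep $\zeta$ and $h$ from Section 4, and choose the other parameters afresh. First take a small constant $\tau$ and put $\eta=\tau^2$. Then take a large constant $m$. We may assume that $N$ is large, since for bounded $N$ all profiles can be sampled. In this proof, $C$ may depend on $h$ and $\kappa$, but not on $\tau,m,N$.

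Calibrate the probe with $\mathcal O(\log N)$ calls. Let $\mathcal A_\kappa$ be the set of matrices in $\mathcal A$ with entries at most $\kappa/N$. Every $B\in\mathcal A_\kappa$ satisfies
$$\|B\|\le1,\qquad\|B\|_F^2\le\kappa,\qquad|Bv|\le\kappa\|v\|_1/\sqrt N.\tag{6.1}$$
Given such a $B$, a run now draws $h'$ uniformly from $[h,2h]$ and a standard Gaussian vector $\xi$. It computes, coordinatewise,
$$v_0=\sin(\tau\xi),\qquad v_{k+1}=\sin\big((\overline Y(v_k)-\overline Y(0)-Bv_k)/h'\big),\qquad0\le k\le\lceil2\log N\rceil,$$
with fresh independent probes at $v_k$ and at $0$ in every step. Write $\Delta=A-B$, $y_k=\Delta v_k$ and $\|v\|_*=|Av|+|Bv|$.

*Step 1. One step of a run.* In the notation of Section 3, condition on $\omega_i=*$. The field $z^i$ then has mean $d_i\bar\theta+\rho(Av)_i(\delta_b-\delta_{b'})+\mathcal O(1/N)$ and variance $\mathcal O(1/N)$. Since $\nabla g$ is Lipschitz,
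$$f_i(v)=\theta(*)\,g\big(d_i\bar\theta+\rho(Av)_i(\delta_b-\delta_{b'})\big)+\mathcal O(1/N).$$
The proof of Lemma 3.2 gives $\widehat\beta_i=\beta_i+\mathcal O(\rho)$ and $|\widehat\beta_i|\ge c$. Hence
$$|F_i(v)-F_i(0)-(Av)_i|\le C\eta|(Av)_i|+C/(\eta N).\tag{6.2}$$

Let $t=2/(\rho\widehat\beta_ih')$ and $\pi(v)=\mathbb P(\chi_i=1)$. By (3.2), the characteristic function of $(\overline Y_i(v)-F_i(v))/h'$ at $1$ is $\varphi(\pi(v))$, where
$$\varphi(\pi)=e^{-t^2/(2m)}\big[e^{-\mathrm it\pi/m}(1-\pi+\pi e^{\mathrm it/m})\big]^m .$$
The bracket has modulus at most $1$, and its derivative in $\pi$ has modulus at most $\frac32t^2/m^2$. Thus $|\varphi'|\le2t^2/m$. Also $|\varphi-1|\le t^2/m$, since the variable is centered with variance at most $\frac54t^2/m$. Take $m\ge t^2/\eta$. We have
$$\mathbb E[v_{k+1,i}\mid v_k=v]=\operatorname{Im}\Big(e^{\mathrm i(F_i(v)-F_i(0)-(Bv)_i)/h'}\,\varphi(\pi(v))\,\overline{\varphi(\pi(0))}\Big).$$
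Replacing $\varphi(\pi(v))$ by $\varphi(\pi(0))$ changes this by at most $C\eta|F_i(v)-F_i(0)|$. What remains is a sine multiplied by the real number $|\varphi(\pi(0))|^2=1-\mathcal O(\eta)$. By (6.2) and $|\sin x-x|\le x^2$,
$$\Big|\mathbb E[v_{k+1,i}\mid v_k]-\frac{y_{k,i}}{h'}\Big|\le C\Big(\eta|(Av_k)_i|+\eta|(Bv_k)_i|+y_{k,i}^2+\frac1{\eta N}\Big).$$

By (P2), the conditional covariance of $v_{k+1}$ has operator norm at most $2K^2/(mh^2)$. We now apply (6.1), using its second bound for the noise and its third for the quadratic term. Whenever $|y_k|\le\tau\sqrt N$, this gives
$$\|v_{k+1}-y_k/h'\|_*\le C\tau\|v_k\|_*+\nu_k,\tag{6.3}$$
where $\nu_k\ge0$ and $\mathbb E\nu_k\le CK/\sqrt m+C/(\eta\sqrt N)\le\tau^3$. By Markov's inequality, except with probability $3\tau$,
$$\nu_k\le\tau^2(3/2)^k\quad\text{for all }k.\tag{6.4}$$

*Step 2. If $\|\Delta\|>8h$, then with probability at least some $p_0(h,\kappa)>0$ a run reaches $|y_k|>\tau\sqrt N$.* Put $\bar\Delta=\Delta/h'$ and $g_0=h^2/(4\kappa)$. Since $\|\Delta\|_F^2\le2\kappa$, at most $2\kappa/h^2$ eigenvalues of $\Delta$ have modulus at least $h$. So with probability at least $1/2$, the number $2h'$ is at distance at least $g_0h$ from the modulus of every eigenvalue. In that case
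$$|(\bar\Delta^2-4I)y|\ge g_0|y|\quad\text{for all }y.\tag{6.5}$$
We show that the following inequalities hold until $|y_k|$ exceeds $\tau\sqrt N$:
$$|\bar\Delta y_k|\ge2|y_k|,\qquad\|v_k\|_*\le2|y_k|/h,\qquad|y_k|\ge\tau(3/2)^k.\tag{6.6}$$

Let $\psi$ be a unit eigenvector of $\Delta$ with eigenvalue of modulus more than $8h$, so that $|\bar\Delta\psi|\ge4$. Write $\xi=\xi_\psi\psi+\xi^\perp$. Independently of $\xi_\psi$, we have $\|\xi^\perp\|_*\le4\sqrt\kappa$ with probability at least $1/2$. The vector $\sin(\tau\xi)-\tau\xi$ has independent centered coordinates of variance at most $\tau^6$, so its seminorm $\|\cdot\|_*$ exceeds $\tau\sqrt\kappa$ with probability at most $2\tau^2$. When both bounds hold,
$$\|v_0-\tau\xi_\psi\psi\|_*\le5\tau\sqrt\kappa .$$
This implies (6.6) for $k=0$ as soon as $|\xi_\psi|\ge t_0$, for a large enough $t_0(h,\kappa)$. For small $\tau$, these events occur together with (6.4) and (6.5) with probability at least $p_0:=\frac18\mathbb P(|\xi_\psi|\ge t_0)$.

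Suppose that (6.6) holds at $k$ and $|y_k|\le\tau\sqrt N$. The right side of (6.3) is then at most $C\tau|y_k|$, and hence $|y_{k+1}-\bar\Delta y_k|\le C\tau|y_k|$. For small $\tau$,
$$|y_{k+1}|\ge\tfrac32|y_k|,\qquad\|v_{k+1}\|_*\le3|y_k|/h\le2|y_{k+1}|/h .$$
The form $q(y)=|\bar\Delta y|^2-4|y|^2$ satisfies $q(\bar\Delta y)=4q(y)+|(\bar\Delta^2-4I)y|^2$. By (6.5), $q(y_{k+1})\ge(g_0^2-C\tau)|y_k|^2\ge0$. This proves (6.6) at $k+1$. The claim follows because $(3/2)^{2\log N}>\sqrt N$.

*Step 3. Learning the network.* Start with $B=0$ and make independent runs. If a run contains a $v_k$ with $|\overline Y(v_k)-Bv_k|\ge\tau\sqrt N/2$, replace $B$ by its Frobenius projection onto
$$\{B'\in\mathcal A_\kappa:\ |\overline Y(v_k)-B'v_k|\le2\eta\sqrt N\}.$$
By (P2), $|\overline Y(v)-F(v)|$ has mean at most $K\sqrt{N/m}\le\eta\sqrt N/2$ and variance at most $K^2/m$. By Chebyshev's inequality and (P1), $|\overline Y(v)-Av|\le2\eta\sqrt N$ at all of the $\mathcal O(\log N)$ steps, with probability $1-o(1)$.

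On that event $A$ belongs to each of these convex sets. Each update moves $B$ by at least $\tau/4$ in Frobenius norm, so it lowers $\|A-B\|_F^2$ by at least $\tau^2/16$. There are therefore at most $16\kappa/\tau^2$ updates, and we abort if there are more. Moreover, $|y_k|>\tau\sqrt N$ triggers an update.

Stop after $n_0$ consecutive runs without an update, where $n_0$ is a constant with $(1+16\kappa/\tau^2)(1-p_0)^{n_0}\le\delta/16$. By Step 2, the final estimate satisfies $\|A-B\|_\square\le\|A-B\|\le8h$, except with probability $\delta/16+o(1)$.

*Final step. The mean-field model.* We use the weak regularity lemma [5]. For a symmetric $N\times N$ matrix with entries in $[0,1]$ and a fixed $\epsilon'>0$, it computes in randomized polynomial time a partition of the indices into $2^{\mathcal O(1/\epsilon'^2)}$ blocks such that averaging over pairs of blocks changes every submatrix sum by at most $\epsilon'N^2$. Apply it to $NB/\kappa$ with $\epsilon'=h/(4\kappa)$ and failure probability $\delta/16$. We obtain a block-constant $B\in\mathcal A$ with $\|A-B\|_\square\le9h$.

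Run Stage 2 with this $B$, rounding the mean outputs to a fixed $\zeta$-net of $\mathcal P(\mathcal X)\times[0,1]$. The proof of Theorem 5.3 gives $\|\widehat Q-Q\|_\infty\le\epsilon$, using $\mathcal O(\log N)$ further calls.

In line 4 of the algorithm, agents with the same block and the same set of covered classes are interchangeable. There are $\mathcal O(1)$ such types, so it suffices to search the $N^{\mathcal O(1)}$ type-wise histograms. In the final model, group the agents who have the same block and the same rounded table. There are $\mathcal O(1)$ groups, and the model is invariant under permutations within them. Value iteration on group-wise histograms, with transition laws computed by convolution, takes polynomial time. Computing the projections and the fixed point to accuracy $1/N$ affects only the constants. ∎

## 7. Lower Bounds

**Theorem 7.1 (Necessity).** Let $|\mathcal X|=|\mathcal U|=2$, $\gamma=\frac12$, $L=1$ and $c_*=\frac18$, and let $N$ be a multiple of $4$. Consider the systems that satisfy Assumptions 2.1–2.3 and $A_{\max}\le2/N$. An algorithm that estimates $Q$ within $10^{-3}$ with probability at least $2/3$ on all of them needs $\Omega(\log N)$ calls. It needs $\Omega(N)$ calls if its queries are nonadaptive.

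Moreover, $\Omega(N/\log N)$ calls are needed after any one of the following changes.

- (i) $A$ may be doubly stochastic without being symmetric.
- (ii) Half of the agents may violate Assumption 2.3.
- (iii) The degrees are unknown, and lie in $\{\frac12,1\}$.
- (iv) The bound on $A_{\max}$ is removed.

*Proof.* Take $\mathcal X=\mathcal U=\{\pm1\}$, the deterministic reward $(1+x_i)/2$, and
$$\mathbb P(x_i'=1)=\tfrac12+\tfrac14\phi_i(u_i,m_i),\qquad m_i=(Au)_i,\qquad|\phi_i|\le1 .$$
Note that $m_i$ is a linear function of $z^i$. Let $\Phi(u)=\frac1N\sum_i\phi_i(u_i,m_i)$. The next state does not depend on the current one, so $Q(x,u)-\Phi(u)/8$ does not depend on $u$.

The hidden parameter is a uniformly random balanced sign vector $b$. In cases (i) and (ii), $b$ is supported on the second half of the agents, and $a$ is a fixed balanced sign vector on the first half. Otherwise $b$ is supported on all agents. Write $y=\langle b,u\rangle/N$ and $\bar u=\frac1N\sum_iu_i$. Let $\bar u_1$ be the contribution of the first half to $\bar u$, and let $t_i=(3+b_i)/4$. The instances are as follows, case (0) being the one that satisfies all the assumptions.

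| Case | $A$ | $\phi_i(u,m)$ | $\Phi(u)$ |
|---|---|---|---|
| (0) | $(\mathbf{11}^\top-bb^\top)/N$ | $-um$ | $y^2-\bar u^2$ |
| (i) | $(\mathbf{11}^\top-ab^\top)/N$ | $-um$ | $y\langle a,u\rangle/N-\bar u^2$ |
| (ii) | $(\mathbf{11}^\top-ab^\top-ba^\top)/N$ | $-um\,1(i\le N/2)$ | $y\langle a,u\rangle/N-\bar u_1\bar u$ |
| (iii) | $4tt^\top/(3N)$ | $(m/t_i-u)/4$ | $y/12$ |
| (iv) | $4tt^\top/(3N)+\operatorname{diag}(1-t_i)$ | $(m-u)/(4t_i)$ | $y/12$ |

An accurate estimate of $Q$ yields a $u$ with $\Phi(u)\ge\max\Phi-0.016$. In every case this forces $|y|\ge\frac13$. Indeed, in cases (i) and (ii) we have $\Phi(a+b)=\frac14$ and $\Phi\le\frac{|y|}2+\frac1{16}$. In the other cases, compare with $u=b$.

Let $I_k$ be the mutual information between $b$ and the transcript of the first $k$ calls, including the algorithm's randomness. For fixed $u$, Hoeffding's bound for sampling without replacement [8] shows that $\langle b,u\rangle$ is sub-Gaussian with variance proxy $2N$. Hence $\mathbb Ee^{Ny^2/8}\le\sqrt2$. By the variational formula for relative entropy, any $u$ computed from that transcript satisfies
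$$N\,\mathbb Ey^2\le8(I_k+1).\tag{7.1}$$
An algorithm that succeeds with $n$ calls must therefore have $I_n+1\ge N/108$.

In cases (i)–(iv), the law of the response to a query depends on $b$ only through $y$, which takes at most $N+1$ values. Thus $I_n\le n\log(N+1)$.

In case (0), compare the response with the one under $A=\mathbf{11}^\top/N$. Each Bernoulli parameter lies in $[\frac14,\frac34]$ and changes by $|y|/4$, so the relative entropy is at most $Ny^2/3$. By (7.1), $I_{k+1}-I_k\le3(I_k+1)$, and so $I_n+1\le4^n$. For nonadaptive queries, $u$ is independent of $b$, and the same argument gives $I_n\le3n$. ∎

## 8. Discussions and Future Works

**Related works on learning symmetric matrices.** Jambulapati, Shiragur and Sidford [10] recover a spectral approximation of a graph Laplacian from polylogarithmically many exact matrix-vector products. This is the closest precedent for Theorem 5.2. In our setting the inputs are bounded, and each output is one noisy observation of an unknown nonlinear function. The noisy power method of Hardt and Price [7] tolerates perturbations whose components along the leading eigenvectors have relative size $N^{-1/2}$. Our calibration and clipping errors come with no such bound, and Proposition 5.1 controls their variance instead. Vu, Lokhov and Vuffray [17] learn symmetric linear dynamics entrywise from logarithmically many observations. A fixed entrywise accuracy does not resolve weights of order $1/N$.

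**Origins of the tools.** The Hölder estimate behind Lemma 2.4 follows the idea used by Motte and Pham [13] for mean-field value functions. Propagating a Poincaré inequality through a gradient bound is classical for Markov semigroups [2]. The entropy argument in Theorem 5.2 is that of totally corrective boosting [19]. Stage 2 combines the discretization of [6] with the counting of known components in factored models [11]. The geometric growth of information in case (0) of Theorem 7.1 parallels the query lower bounds for principal component analysis in [16].

**Sample complexity and computation.** Theorem 5.3 is a statement about samples. Planning on a general network contains MAX-CUT even when the model is known, as the choice $\phi_i=-um$ in Section 7 shows. The exponent $11$ has not been optimized, and we do not know whether $\mathcal O(\log N)$ calls suffice beyond dense networks. As in [6], the power of $1/\epsilon$ grows with $|\mathcal X||\mathcal U|$.

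**Extensions to other settings.** We assume a simulator, and one more derivative than [6]. Learning along a single trajectory will need a controllability condition, since reciprocity is useful only if each agent can be made to act on what she has observed. It is also open whether Lipschitz responses suffice, and whether the factor $\ell^2$ can be removed from (5.1).

## Appendix A. Table of Parameters

| Notation | Definition |
|---|---|
| $A$, $B$, $\Delta$ | network, its estimate, and their difference |
| $L$, $c_*$, $\alpha$ | regularity, responsiveness, and Hölder exponent of the value |
| $\zeta$, $h$ | target accuracies for the agents and for the network |
| $\rho$, $\eta$, $K$ | amplitude, nonlinearity, and noise level of the probe |
| $m$, $\sigma$, $T$ | probes per step, smoothing scale, and length of a run |
| $n_1$, $n_2$, $n_3$ | numbers of epochs, batches per epoch, and runs per batch |
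| $M$ | number of classes in Stage 2 |

## Appendix B. Proofs of Lemmas

*Proof of Lemma 2.4.* Let $x,x'\in\mathcal X^N$ differ in a fraction $d$ of their coordinates, and use the same actions at both. The column sums of $A$ are at most $1$, so the fields differ on average by at most $2d$ in $\ell_1$. The average rewards therefore differ by at most $(1+2L)d$. Couple each agent's two transitions maximally, and independently across agents. The next states then differ in an expected fraction of at most $(1+L)d$.

Set $C_V=(1+2L)/(1-\gamma(1+L)^\alpha)$. By Jensen's inequality, value iteration preserves the bound
$$|V(x)-V(x')|\le C_V\,d^\alpha .$$
Hence the optimal value function $V=\max_uQ(\cdot,u)$ satisfies it.

Now couple the true and the estimated transitions at a fixed profile in the same way. The Bellman operator of $\widehat G$ moves $Q$ by at most $\operatorname{err}(\widehat G)+\gamma C_V\operatorname{err}(\widehat G)^\alpha$. This operator is a $\gamma$-contraction with fixed point $\widehat Q$, and $\operatorname{err}(\widehat G)\le3$. The claim follows. ∎

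*Proof of Lemma 3.1.* We have $f_i(v)=\theta(*)\,\mathbb E[g(z^i)\mid\omega_i=*]$, which does not involve $v_i$. The first equality in (3.1) follows from the independence of the labels.

For the second, let $y=A_{ii}\delta_a+\sum_{l\ne i,j}A_{il}\delta_{s_l}$. The difference of conditional means equals
$$\theta(*)A_{ij}\int_0^1\mathbb E\big\langle\nabla g\big(y+A_{ij}(t\delta_b+(1-t)\delta_{b'})\big),\ \delta_b-\delta_{b'}\big\rangle\,dt .$$
Since $\sum_lA_{il}^2\le A_{\max}$, the expected $\ell_1$ distance from the argument of $\nabla g$ to $d_i\bar\theta$ is at most $4A_{\max}+2\rho\|v\|_\infty+\sqrt{|\mathcal S|A_{\max}}$. Assumption 2.1 now gives (3.1).

Finally, take $a,g,z,z'$ from Assumption 2.3. By the mean value theorem, $|\langle\nabla g(\bar z),z-z'\rangle|\ge c_*$ at some $\bar z$ of mass $d_i$. The positive and negative parts of $z-z'$ have the same mass, which is at most $1$. So $|\partial_bg(\bar z)-\partial_{b'}g(\bar z)|\ge c_*$ for some $b,b'$. Choose $\theta$ with $\|\bar\theta-\bar z/d_i\|_1\le c_*/(4L)$. At $d_i\bar\theta$, the same difference has modulus at least $c_*/2$. ∎

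*Proof of Lemma 3.2.* Take $\rho$ to be a small constant multiple of $\eta$, and take the constant in the hypothesis small enough that $A_{\max}\le\rho^2$. Hoeffding's inequality gives the cost and the success probability of calibration.

*(P1).* Assumptions 2.1 and 2.3 imply $d_i\ge c_*/(2L)$. Integrating (3.1) from $0$ to $\mathbf 1$ then shows that $\widehat\beta_i=\beta_i+\mathcal O(\rho)$ in every design. By Lemma 3.1, $|\widehat\beta_i|\ge c$ in the assigned design. Since $F_i=(f_i-\widehat f_i(0))/(\rho\widehat\beta_i)$, we get
$$|F_i(0)|\le C\rho,\qquad|\partial_jF_i(v)-A_{ij}|\le C\rho A_{ij}+\rho^21(i=j).$$
So the absolute row and column sums of $DF-A$ are at most $C\rho$. Both bounds in (P1) follow.

*(P3).* The law of $Y(v)$ depends on $v$ only through the labels. Let $S_j$ be the derivative in $v_j$ of the log-likelihood of the labels of agent $j$ in all designs. The $S_j$ are independent and centered, with variance at most $C\rho^2\le1$. We have $\partial_j\mathbb Ef(Y)=\mathbb E[(f(Y)-\mathbb Ef(Y))S_j]$, and Bessel's inequality gives (P3).

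*(P2).* The sub-Gaussian bound is immediate from (3.2). The designs are independent, and $Y$ is a $C/\rho$-Lipschitz function of their vectors $\chi+\xi$. It therefore suffices to show that $\chi+\xi$ has Poincaré constant $C$ in one design.

Given the labels $\omega$, the bits are independent, with means $\pi_i(\omega)\in[\frac14,\frac34]$. Changing $\omega_j$ changes $\pi_i$ by at most $k_{ij}:=LA_{ij}+1(i=j)$. The row and column sums of $(k_{ij})$ are at most $L+1$.

For $\phi:\{0,1\}^N\to\mathbb R$, let $D_i\phi$ be its difference in coordinate $i$. Let $\mathbb E_\pi$ denote expectation under the product law with means $\pi$. If $\pi$ and $\pi'$ come from label vectors that differ only at $j$, then
$$\mathbb E_{\pi'}\phi-\mathbb E_\pi\phi=\sum_i(\pi_i'-\pi_i)\int_0^1\mathbb E_{\pi+t(\pi'-\pi)}D_i\phi\,dt .$$
Each intermediate law has density at most $\prod_i(1+4k_{ij})\le e^{4(L+1)}$ with respect to the law with means $\pi$. By Cauchy–Schwarz, the square of the left side is at most $C\sum_ik_{ij}\mathbb E_\pi(D_i\phi)^2$. Applying the Efron–Stein inequality to the bits given the labels, and then to the labels, yields
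$$\operatorname{Var}\phi(\chi)\le C\sum_i\mathbb E(D_i\phi(\chi))^2.\tag{B.1}$$

For Lipschitz $f$, put $\phi(x)=\mathbb Ef(x+\xi)$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}f(\chi+\xi)\le\mathbb E|\nabla f(\chi+\xi)|^2+\operatorname{Var}\phi(\chi).$$
The difference $D_i\phi$ is the integral of $\mathbb E\,\partial_if(x+\xi)$ over $x_i\in[0,1]$. For $t\in[0,1]$, the density of $\mathcal N(t,1)$ is at most $e^{1/8}$ times the sum of the densities of $\mathcal N(0,1)$ and $\mathcal N(1,1)$. Each value of $\chi_i$ has probability at least $\frac14$ given the other bits. Therefore
$$\mathbb E(D_i\phi(\chi))^2\le4e^{1/8}\,\mathbb E(\partial_if(\chi+\xi))^2 .$$
Together with (B.1), this proves (P2). ∎

*Proof of Lemma 3.3.* Let $\tilde f(x)=\mathbb Ef(x+\sigma\xi)$. Gaussian integration by parts gives $\nabla^2\tilde f(x)=\sigma^{-1}\mathbb E[\nabla f(x+\sigma\xi)\,\xi^\top]$. By Bessel's inequality,
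$$\|\nabla^2\tilde f(x)\|_F^2\le\sigma^{-2}\,\mathbb E|\nabla f(x+\sigma\xi)|^2.\tag{B.2}$$

Let $Y^1,\dots,Y^m$ be the probes, and let $Z=y+\frac1m\sum_{l\ge2}Y^l$. Their laws depend on $v$ through finitely many label probabilities, which are polynomials in $v$. By the product rule and symmetry,
$$\nabla_v\,\mathbb Ef(X)=\mathbb E_Z\Big[\nabla_{v'}\,\mathbb E_Y\big[m\tilde f(Z+Y(v')/m)\big]\Big|_{v'=v}\Big].\tag{B.3}$$
Fix $Z$, and write $Y=Y(v)$. Put
$$\bar g=\mathbb E_Y\nabla\tilde f(Z+Y/m),\qquad R(x)=m\tilde f(Z+x/m)-\langle\bar g,x\rangle .$$
The inner gradient in (B.3) equals $DF(v)^\top\bar g+\nabla_{v'}\mathbb ER(Y(v'))|_{v'=v}$. Apply (P3) to $R$, then (P2) to $R$, and then (P2) to each coordinate of the centered vector $\nabla R(Y)$. This gives
$$\big|\nabla_{v'}\mathbb ER(Y(v'))|_{v'=v}\big|^2\le\operatorname{Var}R(Y)\le K^2\,\mathbb E|\nabla R(Y)|^2\le\frac{K^4}{m^2}\,\mathbb E_Y\|\nabla^2\tilde f(Z+Y/m)\|_F^2 .$$
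Finally, use (B.2), average over $Z$ with Jensen's inequality, and note that $\mathbb E_Z\bar g=\mathbb E\nabla f(X)$. ∎
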